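\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}
\newtheorem*{lemmaC}{Lemma C}

\newcommand{\dotminus}{\mathbin{\dot{-}}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Bel}{\mathit{Bel}}
\newcommand{\Dist}{\mathit{Dist}_B}
\newcommand{\stage}[1]{\par\medskip\noindent\underline{#1:}}
\newcommand{\topic}[1]{\par\medskip\noindent{\bf #1:}}

\title{Every Training Trajectory of a Binary Neural Network\\ is Darwiche--Pearl Compatible}
\author{Claude}
\date{Autonomous unpublished manuscript}

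\begin{document}
\maketitle
\sloppy

\begin{abstract}
A neural network with binary inputs and one thresholded output determines a propositional belief set, so its training determines a sequence of belief sets. Aravanis showed that each step of this sequence is a revision followed by a contraction, both obeying the Darwiche--Pearl (DP) conditions, provided that no input changes its classification more than once during training. In this article, we remove that assumption. One explicit DP contraction, combined with any DP revision on total preorders, reproduces every sequence of belief sets. We then extend the result to the network's confidence ordering of the inputs that it rejects. If the belief sets are consistent and the orderings have at most $q\geqslant2$ levels, then each update is one revision followed by $1+\lceil\log_2(q-1)\rceil$ contractions, acting on rational-valued rankings. When there are at least $2q-1$ possible worlds, no DP operators manage with fewer contractions in the worst case. Finally, we characterize the sequences reproduced by lexicographic revision and moderate contraction, the operators used by Aravanis. They are exactly the sequences reproduced by all pairs of DP operators on total preorders, and two steps of stochastic gradient descent on a single neuron can leave this class.
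\end{abstract}

\noindent\textbf{\textit{Keywords:}} Machine Learning, Iterated Belief Change, Darwiche--Pearl Postulates, Iterated Contraction

\section{Introduction}

The theory of belief change describes how a rational agent accepts a sentence ({\em revision}) or gives one up ({\em contraction}). Single changes are governed by the postulates of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{agm85}. For successive changes, the standard further requirements are those of Darwiche and Pearl (DP) \cite{darwiche97}, together with their counterparts for contraction \cite{chopra08,konieczny17}. They restrict the way in which a change may rearrange the agent's plausibility ordering of possible worlds.

Aravanis \cite{aravanis25a,aravanis25b} applied this theory to {\em binary} Artificial Neural Networks (ANNs), that is, feed-forward networks with binary inputs and thresholded outputs. The inputs accepted by such a network are the models of a belief set, and training produces a sequence $K_1,\ldots,K_n$ of belief sets. Two results were obtained about this sequence:

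\begin{itemize}
\item Each transition is a full-meet revision followed by a full-meet contraction \cite{aravanis25a}. Full-meet revision, however, violates the DP postulates.

\item If the sequence satisfies a condition called (SD), then each transition is a DP revision followed by a DP contraction \cite{aravanis25b}. The proof uses lexicographic revision \cite{nayak94,nayak03} and moderate contraction \cite{ramachandran12}.
\end{itemize}

Condition (SD) says that no input changes its classification twice. It applies to every possible input, including those outside the training set, and gradient descent does not guarantee it. The contributions of the present article are the following:

\begin{itemize}
\item We remove (SD). One DP contraction, which we call {\em averaging contraction}, reproduces every sequence of belief sets when paired with any DP revision on total preorders (Theorem~\ref{thm_main}). Each update still takes one revision and one contraction, and the input sentences are explicit.

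\item We extend the result from belief sets to confidence orderings. For consistent belief sets and orderings with at most $q\geqslant2$ levels, one revision and $1+\lceil\log_2(q-1)\rceil$ averaging contractions per update suffice, if states carry rational ranks (Theorem~\ref{thm_graded}). This number of contractions is optimal in the worst case among all DP operators, provided that there are at least $2q-1$ worlds (Theorem~\ref{thm_lower}).

\item We show why the contraction had to be replaced. Lexicographic revision and moderate contraction reproduce a sequence exactly when it satisfies a certain weakening of (SD) (Theorem~\ref{thm_scope}). Moreover, over three or more variables, no DP revision enables moderate contraction to reproduce all sequences, if the inputs are chosen without knowledge of later updates (Theorem~\ref{thm_online}).
\end{itemize}

Belief revision has also been studied as a method of learning, by Kelly \cite{kelly98} and by Baltag, Gierasimczuk and Smets \cite{baltag19}. More recently, Schwind {\em et al.} \cite{schwind25} built classifiers from improvement operators. Our results, like those of \cite{aravanis25a,aravanis25b}, are representation results. They describe a given training run, with input sentences read off the behaviour of the network.

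Technically closer is the work of Liberatore \cite{liberatore25} on the preorders that iterated revisions can reach. He shows that natural, restrained and lexicographic revision never merge two levels, and that they coincide on inputs contained in one level. We use versions of both observations. He also shows that very radical revision and several severe revisions reach every non-flat preorder, and points to the number of steps as a further criterion. Those revisions do not satisfy the DP conditions. Averaging contraction borrows the idea of shifting worlds by one level from the improvement operators of Konieczny and Pino P\'erez \cite{konieczny08} and the decrement operators of Sauerwald and Beierle \cite{sauerwald19}. Numerical epistemic states are due to Spohn \cite{spohn88}.

Section~\ref{section_prelim} fixes notation. Section~\ref{section_dp} recalls the DP approach and defines averaging contraction, and Section~\ref{section_ann} describes binary ANNs. Sections~\ref{section_main}, \ref{section_graded} and~\ref{section_limits} prove the three contributions in turn.

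\section{Formal Prerequisites}
\label{section_prelim}

Our notation mostly follows \cite{aravanis25b}.

\topic{Language and Worlds} The classical propositional language $\mathbb{L}$ has a finite, non-empty set $\mathcal{P}$ of variables, and $\M$ is its set of possible worlds. We write $[\varphi]$ for the set of worlds that satisfy a sentence, or set of sentences, $\varphi$. Every subset of $\M$ has the form $[\varphi]$, so we often specify a sentence by its worlds. The symbols $\top$ and $\bot$ stand for a tautology and a contradiction. We put $\chi_\varphi(r)=1$ if $r\in[\varphi]$, and $\chi_\varphi(r)=0$ otherwise.

\topic{Belief Sets} A belief set $K$ is a set of sentences closed under classical consequence $Cn$. It is determined by $[K]$, and it is consistent iff $[K]\neq\varnothing$.

\topic{Preorders} A total preorder $\preceq$ over $\M$ has strict part $\prec$ and indifference part $\approx$. Worlds $r\approx r'$ are {\em tied}. The classes of $\approx$ are the {\em levels} of $\preceq$, numbered $0,1,2,\ldots$ from the lowest, and the {\em level function} maps each world to the number of its level. The set of $\preceq$-minimal members of $S\subseteq\M$ is $\min(S,\preceq)$.

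\topic{Epistemic States} An epistemic state $\Psi$ is an object equipped with a belief set $\Bel(\Psi)$ and a total preorder $\preceq_\Psi$ over $\M$ \cite{darwiche97}. We abbreviate $[\Bel(\Psi)]$ to $[\Psi]$, and call $\Psi$ consistent iff $[\Psi]\neq\varnothing$. The preorder must be {\em faithful}: if $\Psi$ is consistent, then $[\Psi]$ is level $0$ of $\preceq_\Psi$. We use two concrete kinds of states:

\begin{itemize}
\item An {\em ordinal state} is just a belief set together with a faithful total preorder. The {\em plain state} of $K$ is the ordinal state with belief set $K$ in which all worlds outside $[K]$ are tied.

\item A {\em ranked state} is a pair $(K,\kappa)$, where $\kappa:\M\to\mathbb{Q}_{\geqslant0}$ satisfies $\kappa^{-1}(0)=[K]$ whenever $K$ is consistent (cf.\ \cite{spohn88}). Its preorder compares the values of $\kappa$.
\end{itemize}

\noindent An ordinal state is regarded as a ranked state by taking its level function as $\kappa$.

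\section{Iterated Belief Change}
\label{section_dp}

This section recalls the DP conditions (Subsection~\ref{subsection_conditions}) and the operators used in \cite{aravanis25b} (Subsection~\ref{subsection_lex}). It then introduces averaging contraction (Subsection~\ref{subsection_averaging}).

\subsection{The DP Conditions}
\label{subsection_conditions}

As in \cite{aravanis25b}, we work with the possible-worlds form of the AGM and DP postulates. The corresponding representation theorems can be found in \cite{katsuno91,darwiche97,caridroit17,konieczny17}.

\begin{definition}[DP Revision and Contraction Functions]
Let $\ast$ and $\dotminus$ map an epistemic state and a sentence to an epistemic state. Then $\ast$ is a DP revision function iff it satisfies (R) and (R1)--(R4), and $\dotminus$ is a DP contraction function iff it satisfies (C) and (C1)--(C4).
\end{definition}

{\renewcommand{\arraystretch}{1.3}
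\noindent\begin{tabular}{ll}
{\bf (R)} & $[\Psi\ast\varphi]=\min([\varphi],\preceq_\Psi)$.\\
{\bf (R1)} & For $r,r'\in[\varphi]$: $r\preceq_\Psi r'$ iff $r\preceq_{\Psi\ast\varphi}r'$.\\
{\bf (R2)} & For $r,r'\in[\neg\varphi]$: $r\preceq_\Psi r'$ iff $r\preceq_{\Psi\ast\varphi}r'$.\\
{\bf (R3)} & For $r\in[\varphi]$, $r'\in[\neg\varphi]$: $r\prec_\Psi r'$ implies $r\prec_{\Psi\ast\varphi}r'$.\\
{\bf (R4)} & For $r\in[\varphi]$, $r'\in[\neg\varphi]$: $r\preceq_\Psi r'$ implies $r\preceq_{\Psi\ast\varphi}r'$.\\[2mm]
{\bf (C)} & $[\Psi\dotminus\varphi]=[\Psi]\cup\min([\neg\varphi],\preceq_\Psi)$.\\
{\bf (C1)} & For $r,r'\in[\varphi]$: $r\preceq_\Psi r'$ iff $r\preceq_{\Psi\dotminus\varphi}r'$.\\
{\bf (C2)} & For $r,r'\in[\neg\varphi]$: $r\preceq_\Psi r'$ iff $r\preceq_{\Psi\dotminus\varphi}r'$.\\
{\bf (C3)} & For $r\in[\neg\varphi]$, $r'\in[\varphi]$: $r\prec_\Psi r'$ implies $r\prec_{\Psi\dotminus\varphi}r'$.\\
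{\bf (C4)} & For $r\in[\neg\varphi]$, $r'\in[\varphi]$: $r\preceq_\Psi r'$ implies $r\preceq_{\Psi\dotminus\varphi}r'$.
\end{tabular}}

\medskip

Revision and contraction consult the same preorder, and each hands its result to the other, as in the construction of \cite{aravanis25b}. A DP revision function on ordinal states {\em lifts} to one on ranked states: revise the underlying ordinal state, and rank the result by its level function.

Two immediate consequences of the conditions will be used repeatedly. The first follows from (R), faithfulness and (R2). It was noted for three specific operators in \cite{liberatore25}.

\begin{remark}\label{rem_single}
Let $\ast$ be a DP revision function, and let $[\varphi]$ be a non-empty subset of one level of $\Psi$. Then $[\Psi\ast\varphi]=[\varphi]$, and all other worlds lie above $[\varphi]$ in their previous order.
\end{remark}

The second follows from (R1), (R2), (C1) and (C2).

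\begin{remark}\label{rem_separation}
If two worlds agree on every input of a sequence of DP revisions and contractions, then they compare in the same way before and after that sequence.
\end{remark}

\subsection{Lexicographic Revision and Moderate Contraction}
\label{subsection_lex}

On ordinal states, {\em lexicographic revision} \cite{nayak94,nayak03} is the DP revision function that satisfies (LR), and {\em moderate contraction} \cite{ramachandran12} is the DP contraction function that satisfies (MC).

\medskip

{\renewcommand{\arraystretch}{1.3}
\noindent\begin{tabular}{ll}
{\bf (LR)} & For $r\in[\varphi]$, $r'\in[\neg\varphi]$: $r\prec_{\Psi\ast\varphi}r'$.\\
{\bf (MC)} & For $r\in[\neg\varphi]$, $r'\in[\varphi]\setminus[\Psi\dotminus\varphi]$: $r\prec_{\Psi\dotminus\varphi}r'$.
\end{tabular}}

\medskip

By (LR), worlds that are tied after a lexicographic revision agree on its input. By (MC), so do worlds outside $[\Psi\dotminus\varphi]$ that are tied after a moderate contraction. Remark~\ref{rem_separation} therefore yields the following.

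\begin{remark}\label{rem_ties}
Lexicographic revision creates no new ties. Moderate contraction creates no new ties between worlds outside $[\Psi\dotminus\varphi]$.
\end{remark}

\subsection{Averaging Contraction}
\label{subsection_averaging}

Our contraction sends to rank $0$ the worlds prescribed by (C). It averages the rank of every other world with the truth value of the contracted sentence at that world.

\begin{definition}[Averaging Contraction]\label{def_averaging}
For a ranked state $\Psi=(K,\kappa)$ and a sentence $\varphi$, let $\Psi\ominus\varphi=(K',\kappa')$, where $[K']=[K]\cup\min([\neg\varphi],\preceq_\Psi)$ and
\[
\kappa'(r)=
\begin{cases}
0 & \text{if } r\in[K'],\\[2pt]
\big(\kappa(r)+\chi_\varphi(r)\big)/2 & \text{otherwise.}
\end{cases}
\]
On ordinal states, $\ominus$ applies this rule to the level function, and retains only $K'$ and the preorder induced by $\kappa'$.
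\end{definition}

On ordinal states, and outside $[K']$, the rule moves the $\neg\varphi$-worlds down by one level relative to the $\varphi$-worlds. In this it resembles a decrement operator \cite{sauerwald19}, but it satisfies (C) after a single application.

\begin{proposition}\label{prop_dp}
Averaging contraction is a DP contraction function, both on ranked states and on ordinal states.
\end{proposition}

\begin{proof}
The conditions refer only to belief sets and preorders, so it suffices to treat ranked states. A world $r\notin[K']$ either satisfies $\varphi$, or is a non-minimal $\neg\varphi$-world and hence has $\kappa(r)>0$. In both cases $\kappa'(r)>0$. Thus $(K',\kappa')$ is a ranked state, and (C) holds by definition.

Let $S$ be $[\varphi]$ or $[\neg\varphi]$. By faithfulness, $S\cap[K]$ is empty or equal to $\min(S,\preceq_\Psi)$. The same is therefore true of $S\cap[K']$. The worlds of $S\cap[K']$ receive rank $0$. On the rest of $S$, the new rank is positive and is a strictly increasing function of the old rank. This proves (C1) and (C2).

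Finally, let $r\in[\neg\varphi]$ and $r'\in[\varphi]$ satisfy $\kappa(r)\leqslant\kappa(r')$. If $r'\in[K]$, then $r\in[K]$ too, and the two worlds are tied both before and after the contraction. Otherwise $r'\notin[K']$, and $\kappa'(r)\leqslant\kappa(r)/2<(\kappa(r')+1)/2=\kappa'(r')$. This proves (C3) and (C4).
\end{proof}

\section{Binary Artificial Neural Networks}
\label{section_ann}

\subsection{Belief Sets and Confidence States}

Following \cite{aravanis25a,aravanis25b}, we consider one output of a binary ANN at a time. With one variable of $\mathcal{P}$ for each input neuron, the input vectors are the worlds of $\M$. The network computes a real number $y(r)\in[0,1]$ and compares it with a threshold $\tau$. Its belief set $K$ is given by $[K]=\{r\in\M: y(r)\geqslant\tau\}$. In particular, a network that rejects every input has the inconsistent belief set.

The values of $y$ also order the rejected worlds, according to how close they come to being accepted.

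\begin{definition}[Confidence State]
The confidence state of a single-output binary ANN is the ordinal state consisting of its belief set and the preorder given by
\[
r\preceq r' \quad\text{iff}\quad \min\{y(r),\tau\}\geqslant\min\{y(r'),\tau\}.
\]
\end{definition}

If $y$ is recorded with $q$ possible values, the confidence state has at most $q$ levels. It never has more than $2^{|\mathcal{P}|}$ levels.

\subsection{Training Trajectories}

The {\em trajectory} of a training run is the sequence $K_1,\ldots,K_n$ in which $K_1$ is the initial belief set of the network and $K_{i+1}$ is its belief set after the $i$-th parameter update. Let $\Dist(K,K')$ be the symmetric difference of $[K]$ and $[K']$. The condition assumed in \cite{aravanis25b} is
\begin{center}
{\bf (SD)}\qquad $\Dist(K_i,K_m)\supseteq\Dist(K_j,K_m)$, \ for all $i<j<m$.
\end{center}
It fails exactly when some world is classified in one way at stages $i$ and $m$, and in the other way at an intermediate stage $j$. Hence (SD) holds iff every world changes its classification at most once. Very small networks can violate it.

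\begin{example}[Training a Single Neuron]\label{ex_neuron}
Let $\mathcal{P}=\{a,b\}$. Consider the neuron $y=\sigma(w_0+w_1X_1+w_2X_2)$, with the logistic function $\sigma$ and $\tau=1/2$. We train it towards $a\vee b$ by stochastic gradient descent on the cross-entropy loss, with learning rate $1$. A sample with label $z$ thus adds $(z-y)\cdot(1,X_1,X_2)$ to $(w_0,w_1,w_2)$. Start from $(-0.5,\,0.6,\,0.4)$, present the input $(0,0)$ with label $0$, and then present $(0,1)$ with label $1$. To three decimals, $w_0+w_1X_1+w_2X_2$ takes the following values.
\[
{\renewcommand{\arraystretch}{1.25}
\begin{array}{c|rrrr|l}
i & \overline{a}\,\overline{b} & \overline{a}b & a\overline{b} & ab & K_i\\ \hline
1 & -0.500 & -0.100 & 0.100 & 0.500 & Cn(a)\\
2 & -0.878 & -0.478 & -0.278 & 0.122 & Cn(a\wedge b)\\
3 & -0.260 & 0.757 & 0.340 & 1.357 & Cn(a\vee b)
\end{array}}
\]
The neuron learns its target. The world $a\overline{b}$ changes its classification twice, so (SD) fails.
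\end{example}

\section{Machine Learning is DP-Compatible without (SD)}
\label{section_main}

In \cite{aravanis25b}, the equation $K_{i+1}=(K_i\ast\varphi_1^i)\dotminus\varphi_2^i$ refers to underlying epistemic states, whose preorders are carried from one update to the next. We make this reading explicit.

\begin{definition}[Reproduction]
A pair $(\ast,\dotminus)$ reproduces a sequence $K_1,\ldots,K_n$ of belief sets iff there are a state $\Psi_1$ and sentences $\varphi_1^i,\varphi_2^i$ such that the states
\[
\Psi_{i+1}=\big(\Psi_i\ast\varphi_1^i\big)\dotminus\varphi_2^i \qquad (1\leqslant i<n)
\]
satisfy $\Bel(\Psi_i)=K_i$ for all $i\in\{1,\ldots,n\}$.
\end{definition}

The main theorem of \cite{aravanis25b} then reads as follows.

\begin{theorem}[{\cite[Section~7]{aravanis25b}}]\label{thm_old}
If the trajectory of a single-output binary ANN satisfies (SD), then it is reproduced by a DP revision function and a DP contraction function, namely by lexicographic revision and moderate contraction.
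\end{theorem}

The next theorem drops the assumption and leaves the revision function arbitrary. Lexicographic revision, in particular, may be retained.

\begin{theorem}\label{thm_main}
Let $\ast$ be any DP revision function on ordinal states, and let $\ominus$ be averaging contraction on ordinal states. Then $(\ast,\ominus)$ reproduces every sequence $K_1,\ldots,K_n$ of belief sets, consistent or not, and hence every trajectory of every single-output binary ANN.

One may take the plain state of $K_1$ as $\Psi_1$. The sentences $\varphi_1^i,\varphi_2^i$ can be chosen to depend only on $K_{i+1}$ and on the last consistent member of $K_1,\ldots,K_i$, if there is one.
\end{theorem}

\begin{proof}
Let $\Psi_1$ be the plain state of $K_1$. We maintain the invariant
\[
(\mathcal{I}_i)\qquad \Bel(\Psi_i)=K_i, \text{ and } \Psi_i \text{ has at most two levels,}
\]
which holds for $i=1$. Assume $(\mathcal{I}_i)$ for some $i<n$. Let $U$ be level $0$ of $\Psi_i$, let $V=[K_{i+1}]$, and let $O=\M\setminus(U\cup V)$. The set $U$ is non-empty, while $O$ may be empty.

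\stage{Sentences} If $V=\varnothing$, let $\varphi_1^i=\bot$ and $\varphi_2^i=\top$. Otherwise, let
\[
[\varphi_1^i]=
\begin{cases}
V\setminus U & \text{if } V\not\subseteq U,\\
V & \text{if } V\subseteq U,
\end{cases}
\qquad
[\varphi_2^i]=
\begin{cases}
(U\setminus V)\cup(V\setminus U) & \text{if } U\cap V\neq\varnothing,\\
U & \text{if } U\cap V=\varnothing.
\end{cases}
\]

\stage{Induction} If $V=\varnothing$, then (R) and (C) give $[\Psi_{i+1}]=\varnothing$, and the preorder is unchanged by Remark~\ref{rem_separation}. So $(\mathcal{I}_{i+1})$ holds.

Let $V\neq\varnothing$. By $(\mathcal{I}_i)$, the set $[\varphi_1^i]$ is a non-empty subset of one level of $\Psi_i$. Hence Remark~\ref{rem_single} determines $\Omega=\Psi_i\ast\varphi_1^i$. If $V=U$, then $\Omega$ is the plain state of $K_{i+1}$, and $\varphi_2^i$ is a contradiction. By (C) and (C2), the contraction changes nothing, and $(\mathcal{I}_{i+1})$ holds. The remaining cases are the following, where level $2$ is absent if $O=\varnothing$.
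\[
{\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc|c|c}
& \multicolumn{3}{c|}{\text{levels of }\Omega} & & \\
\text{case} & 0 & 1 & 2 & [\neg\varphi_2^i] & \min([\neg\varphi_2^i],\preceq_\Omega)\\ \hline
V\subsetneq U & V & U\setminus V & O & V\cup O & V\\
U\cap V=\varnothing & V & U & O & V\cup O & V\\
V\not\subseteq U,\ U\cap V\neq\varnothing & V\setminus U & U & O & (U\cap V)\cup O & U\cap V
\end{array}}
\]
In each row, (C) gives $[\Omega\ominus\varphi_2^i]=V$. Also in each row, the worlds of $U\setminus V$ lie in level $1$ and satisfy $\varphi_2^i$, while those of $O$ lie in level $2$ and falsify it. Definition~\ref{def_averaging} gives them the ranks $(1+1)/2$ and $(2+0)/2$, respectively. Thus all worlds outside $V$ are tied in $\Psi_{i+1}$, which proves $(\mathcal{I}_{i+1})$.

\medskip

Lastly, the sentences depend only on $U$ and $V$. Steps that lead to the inconsistent belief set leave the preorder unchanged. Hence $U=[K_j]$ for the last consistent $K_j$ with $j\leqslant i$, and $U=\M$ if there is no such $K_j$.
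\end{proof}

The sentences have a direct reading. Suppose that an update accepts some new input and continues to accept some old one. Then the agent revises by the newly accepted inputs, and contracts by the sentence whose worlds are $\Dist(K_i,K_{i+1})$, that is, by ``the classification has changed''.

\begin{example}[The Single Neuron Revisited]
In Example~\ref{ex_neuron}, the initial preorder is $ab\approx a\overline{b}\prec\overline{a}b\approx\overline{a}\,\overline{b}$. For every DP revision function, the construction proceeds as follows.
\[
{\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
\text{revise by } a\wedge b: & ab\prec a\overline{b}\prec\overline{a}b\approx\overline{a}\,\overline{b} & \\
\text{contract by } a\wedge\neg b: & ab\prec a\overline{b}\approx\overline{a}b\approx\overline{a}\,\overline{b} & (K_2)\\
\text{revise by } \neg(a\leftrightarrow b): & a\overline{b}\approx\overline{a}b\prec ab\prec\overline{a}\,\overline{b} & \\
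\text{contract by } \neg(a\leftrightarrow b): & a\overline{b}\approx\overline{a}b\approx ab\prec\overline{a}\,\overline{b} & (K_3)
\end{array}}
\]
The first contraction removes no belief. It ties $a\overline{b}$ with $\overline{a}b$, so that the next revision can accept both.
\end{example}

\section{Tracking the Confidence of the Network}
\label{section_graded}

The preorders in Theorems~\ref{thm_old} and~\ref{thm_main} are chosen to suit the proofs. A stronger requirement is that, after every update, the agent's preorder be the confidence ordering of the network itself. In this section, we determine how many contractions that takes.

\subsection{Upper Bound}

\begin{theorem}\label{thm_graded}
Let $\ast$ be any DP revision function on ordinal states, lifted to ranked states, and let $\ominus$ be averaging contraction on ranked states. Let $\Theta_1,\ldots,\Theta_n$ be consistent ordinal states. Let $h\geqslant1$ be an integer such that, for each $i<n$, at least one of the following holds:
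\begin{itemize}
\item[(a)] $\Theta_i$ and $\Theta_{i+1}$ have at most $h+1$ levels each;
\item[(b)] for every world, its level numbers in $\Theta_i$ and $\Theta_{i+1}$ differ by at most $h-1$.
\end{itemize}
Put $t=1+\lceil\log_2h\rceil$. Then there are sentences $\alpha^i,\beta_1^i,\ldots,\beta_t^i$, depending only on $\Theta_i$, $\Theta_{i+1}$ and $h$, such that, with
\[
\Psi_1=\Theta_1 \qquad\text{and}\qquad \Psi_{i+1}=\Big(\cdots\big((\Psi_i\ast\alpha^i)\ominus\beta_1^i\big)\cdots\Big)\ominus\beta_t^i,
\]
every $\Psi_i$ has the same belief set and the same preorder as $\Theta_i$.
\end{theorem}

\begin{proof}
Assume inductively that $\Psi_i$ has the belief set and the preorder of $\Theta_i$. We construct the $i$-th update, omitting the superscript $i$. Let $\ell$ and $\ell'$ be the level functions of $\Theta_i$ and $\Theta_{i+1}$. Let $V=[\Theta_{i+1}]$, which is the set of worlds where $\ell'$ vanishes.

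\stage{Revision} Let $m$ be the {\em largest} value of $\ell$ on $V$, let $A=\{r\in V:\ell(r)=m\}$, and let $[\alpha]=A$. Put $\Omega_0=\Psi_i\ast\alpha$, and let $\rho$ be its ranking, which is its level function. By Remark~\ref{rem_single}, $[\Omega_0]=A$ and the other worlds keep their order. One level has been added at the bottom, and at most one old level has disappeared. Hence
\begin{equation}\label{eq_rho}
\rho(r)\geqslant1 \quad\text{and}\quad \ell(r)\leqslant\rho(r)\leqslant\ell(r)+1, \qquad\text{for all } r\notin A.
\end{equation}
For $r\notin A$, define the integer
\[
e(r)=h+\ell'(r)-\rho(r).
\]

\begin{lemmaA}
For all $r\notin A$, we have $0\leqslant e(r)\leqslant2h-1$. For all $r\in V\setminus A$, we have $e(r)\leqslant h-1$.
\end{lemmaA}

\begin{proof}
The second claim follows from $\ell'(r)=0$ and $\rho(r)\geqslant1$. Under (b), inequalities~\eqref{eq_rho} give $-h\leqslant\ell'(r)-\rho(r)\leqslant h-1$, which is the first claim. Under (a), both $\ell$ and $\ell'$ are at most $h$, so $\rho(r)\geqslant1$ gives $e(r)\leqslant2h-1$. If $r\notin V$, then $\ell'(r)\geqslant1$ and $\rho(r)\leqslant h+1$, so $e(r)\geqslant0$. If $r\in V\setminus A$, then $\ell(r)<m\leqslant h$, so $\rho(r)\leqslant h$ and again $e(r)\geqslant0$.
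\end{proof}

\stage{Sentences} Since $h\leqslant2^{t-1}$, Lemma~A allows us to write
\[
e(r)=\sum_{j=1}^{t}2^{j-1}d_j(r), \qquad d_j(r)\in\{0,1\},
\]
and shows that $d_t(r)=0$ for all $r\in V\setminus A$. Let $D_j=\{r\notin A:d_j(r)=1\}$, and define
\[
[\beta_j]=D_j \quad\text{for } j<t,
\qquad\qquad
[\beta_t]=
\begin{cases}
D_t & \text{if } V=A,\\
D_t\cup A & \text{if } V\neq A.
\end{cases}
\]
Let $\Omega_j=\Omega_{j-1}\ominus\beta_j$ for $1\leqslant j\leqslant t$, and let $\kappa_j$ be the ranking of $\Omega_j$.

\stage{The First $t-1$ Contractions} We claim that, for $0\leqslant j\leqslant t-1$,
\begin{equation}\label{eq_kappa}
[\Omega_j]=A \qquad\text{and}\qquad \kappa_j(r)=2^{-j}\Big(\rho(r)+\sum_{k=1}^{j}2^{k-1}d_k(r)\Big) \quad\text{for all } r\notin A.
\end{equation}
This is true for $j=0$. Let $1\leqslant j\leqslant t-1$, and assume it for $j-1$. As $A\subseteq[\neg\beta_j]$, the minimal $\neg\beta_j$-worlds of $\Omega_{j-1}$ are those of $A$. So $[\Omega_j]=A$, and $\kappa_j(r)=(\kappa_{j-1}(r)+d_j(r))/2$ for $r\notin A$. This is~\eqref{eq_kappa} for $j$.

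\stage{The Last Contraction} By~\eqref{eq_kappa}, every $r\notin A$ satisfies
\begin{equation}\label{eq_last}
\frac{\kappa_{t-1}(r)+d_t(r)}{2}=\frac{\rho(r)+e(r)}{2^t}=\frac{h+\ell'(r)}{2^t}.
\end{equation}
If $V=A$, then $A\subseteq[\neg\beta_t]$, and $[\Omega_t]=A=V$ as before. If $V\neq A$, then $[\neg\beta_t]=\{r\notin A:d_t(r)=0\}$, and this set contains the non-empty set $V\setminus A$. By~\eqref{eq_last}, we have $\kappa_{t-1}(r)=2^{1-t}(h+\ell'(r))$ on $[\neg\beta_t]$. The minimal $\neg\beta_t$-worlds are therefore exactly those of $V\setminus A$, and again $[\Omega_t]=V$.

In both cases, $\kappa_t$ vanishes on $V$, and by~\eqref{eq_last} it equals $2^{-t}(h+\ell')$ outside $V$. So it induces the same preorder as $\ell'$. Thus $\Psi_{i+1}=\Omega_t$ has the belief set and the preorder of $\Theta_{i+1}$.
\end{proof}

Consider a training run in which the network always accepts some input, and apply Theorem~\ref{thm_graded} to its confidence states. If they have at most $q\geqslant2$ levels, then part (a) gives $1+\lceil\log_2(q-1)\rceil$ contractions per update. Since we may always take $q=2^{|\mathcal{P}|}$, even the ordering given by unrounded outputs is tracked with at most $|\mathcal{P}|+1$ contractions. By part (b), if no update moves a world by more than $\Delta$ levels, then $1+\lceil\log_2(\Delta+1)\rceil$ contractions suffice, however many levels there are.

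\begin{example}[An Update with Three Levels]
Let $\Theta_1$ be $r_1\prec r_2\prec r_3\approx r_4$, and let $\Theta_2$ be $r_2\approx r_4\prec r_3\prec r_1$. Take $h=2$, so that $t=2$. Then $A=\{r_4\}$, $e(r_1)=3$ and $e(r_2)=e(r_3)=0$. Hence $[\beta_1]=\{r_1\}$ and $[\beta_2]=\{r_1,r_4\}$, and the ranks of $(r_1,r_2,r_3,r_4)$ evolve as
\[
(0,1,2,2)\ \xrightarrow{\ \ast\,\alpha\ }\ (1,2,3,0)\ \xrightarrow{\ \ominus\,\beta_1\ }\ (1,1,\tfrac32,0)\ \xrightarrow{\ \ominus\,\beta_2\ }\ (1,0,\tfrac34,0).
\]
\end{example}

\subsection{Lower Bound}

The count in part (a) of Theorem~\ref{thm_graded} cannot be lowered by changing the operators or by enriching the epistemic states.

\begin{theorem}\label{thm_lower}
Let $q\geqslant2$ and $|\M|\geqslant2q-1$. There are consistent ordinal states $\Theta$ and $\Theta'$, with $q$ levels each, that have the following property. Suppose that a sequence of DP revisions and contractions, on epistemic states of any kind, leads from the belief set and preorder of $\Theta$ to those of $\Theta'$. Then:
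\begin{itemize}
\item[(i)] the sequence has at least $\lceil\log_2(2q-1)\rceil$ operations;
\item[(ii)] if it consists of one revision followed by $t$ contractions, then $t\geqslant1+\lceil\log_2(q-1)\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose distinct worlds $r_1,\ldots,r_{2q-1}$. Define the level functions $\ell$ of $\Theta$ and $\ell'$ of $\Theta'$ by letting the pair $(\ell(r_k),\ell'(r_k))$ run through
\[
(0,q-1),\ (1,q-1),\ \ldots,\ (q-1,q-1),\ (q-1,q-2),\ \ldots,\ (q-1,0),
\]
and by giving every other world the pair $(q-1,0)$. For $j<k$, we have $\ell(r_j)\leqslant\ell(r_k)$ and $\ell'(r_j)\geqslant\ell'(r_k)$, and at least one of the inequalities is strict. So $r_j$ and $r_k$ compare differently in $\Theta$ and in $\Theta'$. By Remark~\ref{rem_separation}, no two of the $2q-1$ worlds agree on all inputs of the sequence. As $s$ sentences admit at most $2^s$ patterns of truth values, (i) follows.

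For (ii), let $\alpha$ be the input of the revision. By (C), contractions only add worlds, so $\min([\alpha],\preceq_\Theta)\subseteq[\Theta']$. But $[\Theta']$ lies in the highest level of $\Theta$. Hence every $\alpha$-world is a minimal $\alpha$-world, and $[\alpha]\subseteq[\Theta']$. The worlds $r_1,\ldots,r_{2q-2}$ are outside $[\Theta']$, so they all falsify $\alpha$. They must therefore be distinguished by the inputs of the contractions alone, which gives $2^t\geqslant2q-2$.
\end{proof}

By (i), arranging revisions and contractions in any other order saves at most one operation in the worst case. The states $\Theta$ and $\Theta'$ are confidence states of a single architecture. Indeed, for each world $r$, take a hidden ReLU neuron whose pre-activation is $1$ minus the Hamming distance between the input and $r$. It outputs $1$ at $r$ and $0$ at all other worlds, so a logistic output neuron can be given arbitrary values in $(0,1)$. The lower bound thus concerns the worst parameter update; it makes no claim about a particular optimizer.

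\section{The Limits of Moderate Contraction}
\label{section_limits}

We return to belief sets, with one revision and one contraction per update, and ask how far the operators of Theorem~\ref{thm_old} can go.

\subsection{Moderate Contraction with Lexicographic Revision}

Given $K_1,\ldots,K_n$, let the {\em last visit} $\lambda_i(r)$ of a world $r$ be the largest $j\leqslant i$ with $r\in[K_j]$, and let $\lambda_i(r)=0$ if there is no such $j$. Consider the condition
\begin{center}
{\bf (LV)}\qquad For every $i<n$, the function $\lambda_i$ takes at most two values on $[K_{i+1}]$.
\end{center}

\begin{theorem}\label{thm_scope}
For any sequence $K_1,\ldots,K_n$ of belief sets, the following are equivalent:
\begin{itemize}
\item[(i)] The sequence satisfies (LV).
\item[(ii)] It is reproduced by every pair of a DP revision function and a DP contraction function on ordinal states.
\item[(iii)] It is reproduced by lexicographic revision and moderate contraction.
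\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). For the other implications, note that $\lambda_{i+1}$ equals $i+1$ on $[K_{i+1}]$, and equals $\lambda_i\leqslant i$ elsewhere.

\stage{From (i) to (ii)} We maintain the invariant that $\Bel(\Psi_i)=K_i$ and that worlds with the same value of $\lambda_i$ are tied in $\Psi_i$. It holds when $\Psi_1$ is the plain state of $K_1$. Assume it for some $i<n$. By (LV), $[K_{i+1}]$ is the union of disjoint, possibly empty, sets $A$ and $B$, on each of which $\lambda_i$ is constant. Let $[\varphi_1^i]=A$ and $[\neg\varphi_2^i]=B$.

The worlds of $A$ are tied in $\Psi_i$, so $[\Psi_i\ast\varphi_1^i]=A$ by (R). The worlds of $B$ are tied in $\Psi_i$, and they remain tied after the revision by (R2). Hence (C) gives $[\Psi_{i+1}]=A\cup B=[K_{i+1}]$, and these worlds are tied by faithfulness. All other worlds falsify $\varphi_1^i$ and satisfy $\varphi_2^i$, so their ties survive by Remark~\ref{rem_separation}. The invariant therefore holds for $i+1$.

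\stage{From (iii) to (i)} Let $\Psi_1,\ldots,\Psi_n$ be the states of any reproduction. We show by induction that worlds tied in $\Psi_i$ have the same value of $\lambda_i$. For $i=1$, this follows from faithfulness. Let $r$ and $r'$ be tied in $\Psi_{i+1}$. By faithfulness, they are both inside or both outside $[K_{i+1}]$. In the first case, both have last visit $i+1$. In the second case, they were already tied in $\Psi_i$ by Remark~\ref{rem_ties}, so $\lambda_{i+1}(r)=\lambda_i(r)=\lambda_i(r')=\lambda_{i+1}(r')$.

Now, by (R) and (C),
\[
[K_{i+1}]=\min\big([\varphi_1^i],\preceq_{\Psi_i}\big)\ \cup\ \min\big([\neg\varphi_2^i],\preceq_{\Psi_i\ast\varphi_1^i}\big).
\]
The worlds of the first set are tied in $\Psi_i$. So are those of the second set, by Remark~\ref{rem_ties}. Thus $\lambda_i$ is constant on each of the two sets, which proves (LV).
\end{proof}

Under (SD), every world of $[K_{i+1}]$ has $\lambda_i\in\{0,i\}$. So Theorem~\ref{thm_scope} contains Theorem~\ref{thm_old}, and shows that any DP pair on ordinal states would have served there. Condition (LV) also holds whenever each update accepts at most one world that was rejected just before it.

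In Example~\ref{ex_neuron}, on the other hand, $\lambda_2$ takes the values $2$, $1$ and $0$ at the worlds $ab$, $a\overline{b}$ and $\overline{a}b$ of $[K_3]$. Lexicographic revision and moderate contraction therefore cannot reproduce that training run, whatever the initial preorder and the input sentences.

\subsection{Moderate Contraction with an Arbitrary Revision}

Averaging contraction may create ties even when it removes no belief. That is, it violates the condition
\begin{center}
{\bf (NT)}\qquad If $[\Psi\dotminus\varphi]=[\Psi]\neq\varnothing$, then $r\approx_{\Psi\dotminus\varphi}r'$ implies $r\approx_\Psi r'$.
\end{center}
Moderate contraction satisfies (NT), by Remark~\ref{rem_ties} and faithfulness.

Call a rule for choosing the initial state and the inputs {\em online} iff $\Psi_1$ depends only on $K_1$, and $\varphi_1^i,\varphi_2^i$ depend only on $K_1,\ldots,K_{i+1}$. The rule of Theorem~\ref{thm_main} is online. Our last result shows that such a rule requires a contraction that violates (NT).

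\begin{theorem}\label{thm_online}
Let $|\mathcal{P}|\geqslant3$. Let $\ast$ be a DP revision function and let $\dotminus$ be a DP contraction function satisfying (NT), on epistemic states of any kind. Then no online rule makes $(\ast,\dotminus)$ reproduce all sequences $K_1,K_2,K_3,K_4$ of consistent belief sets.
\end{theorem}

\begin{proof}
Suppose that some online rule does so. Then $\Psi_i$ is determined by $K_1,\ldots,K_i$, and we are free to choose $K_{i+1}$ in view of $\Psi_i$.

\begin{lemmaB}
For $i\leqslant3$, the state $\Psi_i$ has at most three levels.
\end{lemmaB}

\begin{proof}
Otherwise, pick four worlds from different levels, and continue the sequence with $[K_{i+1}]=\M$. The four worlds are tied in $\Psi_{i+1}$. By Remark~\ref{rem_separation}, they exhibit all four patterns of truth values of $\varphi_1^i$ and $\varphi_2^i$. One of them thus satisfies $\neg\varphi_1^i\wedge\varphi_2^i$. But (R) and (C) give $\M=[\Psi_{i+1}]\subseteq[\varphi_1^i]\cup[\neg\varphi_2^i]$, a contradiction.
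\end{proof}

\begin{lemmaC}
Suppose that $X=[K_{i+1}]$ is contained in one level of $\Psi_i$. Let $r,r'\notin X$ lie at or below that level. If $r$ and $r'$ are not tied in $\Psi_i$, then they are not tied in $\Psi_{i+1}$.
\end{lemmaC}

\begin{proof}
Let $\Omega=\Psi_i\ast\varphi_1^i$. By (R) and (C), $\min([\varphi_1^i],\preceq_{\Psi_i})=[\Omega]\subseteq X$. So every $\varphi_1^i$-world at or below the level of $X$ is minimal, and belongs to $[\Omega]$. Hence $r$, $r'$ and all worlds of $X\setminus[\Omega]$ falsify $\varphi_1^i$. By (R2), they are ordered in $\Omega$ as in $\Psi_i$.

If $[\Omega]=X$, the claim follows from (NT). Otherwise, pick $x\in X\setminus[\Omega]$. By (C), we have $x\in\min([\neg\varphi_2^i],\preceq_\Omega)\subseteq X$. Since $r,r'\preceq_\Omega x$ and $r,r'\notin X$, both $r$ and $r'$ satisfy $\varphi_2^i$. The claim now follows from (C1).
\end{proof}

\stage{The Top Level} Let $i\leqslant2$, and suppose that $\Psi_i$ has three levels. Then its top level is a singleton. Otherwise, let $[K_{i+1}]$ consist of one world $x$ of the top level, and pick a world other than $x$ from each of the three levels. By Lemma~C and faithfulness, these three worlds and $x$ lie in four different levels of $\Psi_{i+1}$, contrary to Lemma~B.

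\stage{The Contradiction} Let $[K_1]$ consist of two worlds. By Lemma~B and the previous paragraph, at most one world lies above level $1$ of $\Psi_1$. Since $|\M|\geqslant8$, level $1$ is a set $E$ of at least five worlds. Let $[K_2]$ consist of two worlds of $E$.

In $\Psi_2$, the sets $[K_1]$ and $E\setminus[K_2]$ avoid level $0$, and by Lemma~C no level meets both of them. By Lemma~B, $\Psi_2$ therefore has exactly three levels, and one of the two sets is contained in the top level. Each set has at least two worlds, so the top level of $\Psi_2$ is not a singleton. This is a contradiction.
\end{proof}

\section{Conclusion}

The DP-compatibility of training, established by Aravanis \cite{aravanis25b} under condition (SD), holds for every single-output binary ANN and every training run. Averaging contraction achieves it with any DP revision on ordinal states. Lexicographic revision and moderate contraction achieve it exactly for the trajectories that satisfy (LV). On ranked states, averaging contraction also follows consistent confidence states with at most $q$ levels, using $1+\lceil\log_2(q-1)\rceil$ contractions after each revision. That number is optimal in the worst case when $|\M|\geqslant2q-1$.

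For $q>2$, our construction keeps numerical ranks between the contractions of one update. We do not know whether a fixed pair of DP functions on ordinal states attains the same number.

\end{document}
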